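\documentclass[preprint,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbG}{\mathbb{G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{frontmatter}

\title{A short proof of the consistency of the MLE under a finite Gamma
mixture model with a structural shape parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The likelihood of a finite Gamma mixture is unbounded when every component
has its own shape parameter. He and Chen proved that the maximum likelihood
estimator is strongly consistent when the components share one unknown shape.
Their proof first confines the estimated shape to a compact interval and then
appeals to the consistency theorem of Kiefer and Wolfowitz.
We give a short, self-contained proof that needs neither step.
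Divided by one plus the shape parameter, the log density of the
log-transformed observation is bounded above on the whole parameter space.
A single application of Fatou's lemma, along the sample quantiles, then
identifies every limit point of the estimator.
We also show that the estimator exists as soon as the number of distinct
observations exceeds the order of the mixture.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

Positive measurements from a population made up of several groups, such as
incomes or insurance claims, are often described by a finite mixture of Gamma
distributions. When the $m$ components have a common shape $r$, the density is
\begin{equation}
\label{model}
f(x;r,G)=\sum_{j=1}^m\alpha_j\,
\frac{x^{r-1}\exp(-x/\theta_j)}{\theta_j^{\,r}\,\Gamma(r)},\qquad x>0,
\end{equation}
where the mixing distribution $G$ gives weight $\alpha_j$ to the scale
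$\theta_j$. The shared parameter $r$ is called structural. The question is
whether the maximum likelihood estimator (MLE) of $(r,G)$, with no penalty and
no bounds on the parameters, converges to the true value.

The standard tool for such questions is the theorem of \citet{KW1956}, which
carries the covering argument of \citet{Wald1949} over to a compactified space
of mixing distributions. It does not apply directly when the components can
collapse to point masses, as they do in \eqref{model} when $r\to\infty$.
Two remedies are in common use. One replaces the density by the joint density
of several observations and verifies the conditions of the theorem for that;
\citet{Hathaway1985} treats constrained normal mixtures in this way.
The other proves beforehand that the estimated structural parameter stays in a
compact interval; see \citet{Chen2017} for normal mixtures and
\citet{Liu2019} for location-scale mixtures.

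\citet{HeChen} proved that the MLE under \eqref{model} is strongly consistent,
using the second remedy. They confine the estimated shape by means of a sharp
inequality for the Gamma function, a tail estimate for the component density,
and a uniform bound on the number of observations in short intervals.
They then verify the Kiefer--Wolfowitz conditions in the form given by
\citet{Chen2017}, taking identifiability from \citet{Teicher1963}.

We prove their theorem directly. The density of $\log X$ never exceeds $r$, so
its logarithm divided by $1+r$ never exceeds $1$. If the log-likelihood is
normalized in this way and written as an integral over the sample quantiles,
Fatou's lemma applies along any sequence of parameter values, even one whose
shape tends to $0$ or $\infty$. The one inequality that results both excludes
these two limits and identifies the remaining one.

The individual devices have precedents. Dividing a criterion by a function of
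the parameter to control it near the boundary goes back to \citet{Huber1967},
who used it to confine an estimator to a compact set.
\citet[Lemma~3]{Dombry2013} combines sample quantiles with Fatou's lemma in a
consistency proof for block maxima, and \citet{DSS2011} derive consistency in
log-concave estimation from continuity properties of the likelihood as a
functional of the data distribution. The use of subdistributions as limits
follows \citet{KW1956}. Our contribution is to combine these devices so that
neither a preliminary bound on the estimated shape nor a general consistency
theorem is required.

Section~\ref{sec2} collects three elementary lemmas. Section~\ref{sec3} shows
that the MLE exists, and Section~\ref{sec4} proves that it is consistent.
Section~\ref{sec5} compares the argument with the earlier ones.

\section{Properties of the finite Gamma mixture model}
\label{sec2}

\subsection{Preparation}

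Let $\bbR^+=(0,\infty)$, write $\{\theta\}$ for the unit mass at $\theta$, and
let $\bbG_m$ be the set of distributions $G=\sum_{j=1}^m\alpha_j\{\theta_j\}$
on $\bbR^+$. Zero weights and repeated support points are allowed.
Like \citet{HeChen}, we work with $Y=\log X$, which changes the likelihood
only by a factor free of the parameters. The density of $Y$ is
\begin{equation}
\label{density}
g(y;r,G)=\frac{e^{ry}}{\Gamma(r)}\int\theta^{-r}\exp(-e^y/\theta)\,dG(\theta),
\qquad y\in\bbR .
\end{equation}
The same formula defines $g(y;r,H)$ for any finite measure $H$ on $\bbR^+$
with finite support, and $\int g(y;r,H)\,dy=H(\bbR^+)$.

Throughout, $Y,y_1,y_2,\ldots$ are independent and identically distributed
(IID) with density $g^*(y)=g(y;r^*,G^*)$, where $r^*\in\bbR^+$ and
$G^*=\sum_{j=1}^{m^*}\alpha_j^*\{\theta_j^*\}$ has positive weights and
$m^*\le m$. Expectation is denoted by $\bbE^*$, and $\log0=-\infty$.
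The log-likelihood is
\[
\ell_n(r,G)=\sum_{i=1}^n\log g(y_i;r,G).
\]

Put $\phi(s)=\exp(1+s-e^s)$ and $\phi(\pm\infty)=0$. Then $\phi$ is a
continuous map from $[-\infty,\infty]$ to $[0,1]$, and $\phi(s)=1$ only for
$s=0$. In terms of the component modes $\mu_j=\log(r\theta_j)$, which He and
Chen also use, \eqref{density} reads
\begin{equation}
\label{mode.form}
g(y;r,G)=\frac{r^re^{-r}}{\Gamma(r)}\sum_{j=1}^m\alpha_j\,\phi(y-\mu_j)^r .
\end{equation}

Every sequence $(r_k,G_k)$ in $\bbR^+\times\bbG_m$, with weights $\alpha_{kj}$
and modes $\mu_{kj}$, has a subsequence along which, for $j=1,\ldots,m$,
\begin{equation}
\label{subseq}
r_k\to r\in[0,\infty],\qquad
\alpha_{kj}\to\alpha_j\in[0,1],\qquad
\mu_{kj}\to\mu_j\in[-\infty,\infty].
\end{equation}
If $0<r<\infty$, let $H=\sum_{j:\,\mu_j\in\bbR}\alpha_j\{e^{\mu_j}/r\}$, a
measure of mass at most one. By \eqref{mode.form} and the continuity of
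$\phi$, along this subsequence
\begin{equation}
\label{limit}
g(z_k;r_k,G_k)\to g(z;r,H)\qquad\text{whenever } z_k\to z\in\bbR .
\end{equation}

\subsection{An inequality}

The following is the only upper bound on the density that we need.

\begin{lemma}
\label{lem.bound}
For all $y\in\bbR$ and $(r,G)\in\bbR^+\times\bbG_m$,
\[
\log g(y;r,G)\le\log r+r\log\max_j\phi(y-\mu_j)\le\log r .
\]
\end{lemma}

\begin{proof}
Since $\Gamma(r)\ge e^{-r}\int_0^rx^{r-1}dx=r^{r-1}e^{-r}$, the leading factor
in \eqref{mode.form} is at most $r$. The weighted average that follows it is
at most $\max_j\phi(y-\mu_j)^r\le1$.
\end{proof}

\subsection{Finite expectation and sample quantiles}

The distribution function $F$ of $Y$ is continuous and strictly increasing;
let $Q$ be its inverse. For $0<t<1$, let $Q_n(t)$ be the $\lceil nt\rceil$th
smallest of $y_1,\ldots,y_n$. For any measurable $h$ that is bounded above,
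\begin{equation}
\label{quantile}
\frac1n\sum_{i=1}^nh(y_i)=\int_0^1h(Q_n(t))\,dt,\qquad
\bbE^*h(Y)=\int_0^1h(Q(t))\,dt .
\end{equation}

\begin{lemma}
\label{lem.lln}
The expectation $L^*=\bbE^*\log g^*(Y)$ is finite. With probability one,
$n^{-1}\ell_n(r^*,G^*)\to L^*$ and $Q_n(t)\to Q(t)$ for all $t\in(0,1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.bound}, $\log g^*(Y)\le\log r^*$. Keeping only the first
component in \eqref{density} gives $\log g^*(Y)\ge C+r^*Y-e^Y/\theta_1^*$ for
a constant $C$. A Gamma variable and its logarithm are integrable, and hence
so are $e^Y$ and $Y$. Thus $L^*$ is finite.

Let $F_n$ be the empirical distribution function. By the strong law of large
numbers, with probability one $n^{-1}\ell_n(r^*,G^*)\to L^*$ and $F_n\to F$ at
every rational point. On this event, given $t$ and rationals $a<Q(t)<b$, we
have $F_n(a)<t<F_n(b)$ for all large $n$, and therefore $a<Q_n(t)\le b$.
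\end{proof}

\subsection{Identifiability}

For a probability measure $H$, the next lemma is a special case of a result of
\citet{Teicher1963}. With a common shape, the usual comparison of tails takes
only a few lines.

\begin{lemma}
\label{lem.ident}
Let $r\in\bbR^+$ and let $H$ be a finite measure on $\bbR^+$ with finite
support. If $g(y;r,H)=g^*(y)$ for all $y$, then $r=r^*$ and $H=G^*$.
\end{lemma}

\begin{proof}
Since $g^*>0$, we have $H\ne0$. By \eqref{density}, both $e^{-ry}g(y;r,H)$ and
$e^{-r^*y}g^*(y)$ have finite positive limits as $y\to-\infty$. Hence $r=r^*$,
and
\[
\int\theta^{-r}e^{-x/\theta}\,d(H-G^*)(\theta)=0\qquad\text{for all }x>0 .
\]
If $H\ne G^*$, let $\theta_0$ be the largest point at which their masses
differ. Multiplied by $e^{x/\theta_0}$, the left side has a nonzero limit as
$x\to\infty$, a contradiction.
\end{proof}

\section{Existence of the MLE}
\label{sec3}

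An MLE is a point $(\hat r,\hat G)$ at which $\ell_n$ attains its supremum
over $\bbR^+\times\bbG_m$. The following lemma shows that, with probability
one, an MLE exists for every $n>m$. It plays no other part in the consistency
proof. \citet[Theorem~2]{Teixeira2026} argue similarly for normal mixtures
with a common variance.

\begin{lemma}
\label{lem.exist}
If $y_1,\ldots,y_n$ take more than $m$ distinct values, then $\ell_n$ attains
its supremum over $\bbR^+\times\bbG_m$.
\end{lemma}

\begin{proof}
Let $S\in(-\infty,\infty]$ be the supremum. Choose $(r_k,G_k)$ satisfying
\eqref{subseq} with $\ell_n(r_k,G_k)\to S$. By Lemma~\ref{lem.bound},
\[
\ell_n(r_k,G_k)\le n\log r_k+r_k\sum_{i=1}^n\log\max_j\phi(y_i-\mu_{kj}).
\]
Some $y_i$ differs from all of $\mu_1,\ldots,\mu_m$, so the sum has a limit in
$[-\infty,0)$. The right side would therefore tend to $-\infty$ if $r$ were
$0$ or $\infty$. So $0<r<\infty$, and $S=\sum_i\log g(y_i;r,H)$ by
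\eqref{limit}. The distribution $G=H+\sum_{j:\,\mu_j\notin\bbR}\alpha_j\{1\}$
belongs to $\bbG_m$ and satisfies $\ell_n(r,G)\ge S$.
\end{proof}

\section{Consistency of the MLE}
\label{sec4}

Write $G(\theta)$ for the distribution function of $G$. Consistency is
measured by the Kiefer--Wolfowitz distance
\[
D_{KW}\big((r,G),(r',G')\big)=|\arctan r-\arctan r'|
+\int_0^\infty|G(\theta)-G'(\theta)|\,e^{-\theta}\,d\theta .
\]
The last assertion of the following theorem is Theorem~4.1 of \citet{HeChen}.

\begin{theorem}
\label{thm.main}
Let $y_1,y_2,\ldots$ be IID with density $g(y;r^*,G^*)$, where $r^*\in\bbR^+$
and $G^*$ has $m^*\le m$ support points. With probability one, every sequence
$(r_n,G_n)$ in $\bbR^+\times\bbG_m$ such that
\begin{equation}
\label{near}
\ell_n(r_n,G_n)\ge\ell_n(r^*,G^*)-o(n)
\end{equation}
satisfies $D_{KW}\big((r_n,G_n),(r^*,G^*)\big)\to0$. In particular, for any
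choice of the MLE, $D_{KW}\big((\hat r,\hat G),(r^*,G^*)\big)\to0$ almost
surely.
\end{theorem}

\begin{proof}
Fix a sample sequence for which the limits in Lemma~\ref{lem.lln} hold, and a
sequence $(r_n,G_n)$ satisfying \eqref{near}. Every subsequence has a further
subsequence satisfying \eqref{subseq}, so it suffices to prove convergence
along a subsequence of that kind. All limits below are taken along it.

Define
\[
u_n(t)=\frac{\log g(Q_n(t);r_n,G_n)}{1+r_n},\qquad 0<t<1 .
\]
By Lemma~\ref{lem.bound},
\begin{equation}
\label{upper}
u_n(t)\le\frac{\log r_n}{1+r_n}
+\frac{r_n}{1+r_n}\log\max_j\phi(Q_n(t)-\mu_{nj})\le1,
\end{equation}
while \eqref{quantile} and \eqref{near} give
\[
\int_0^1u_n(t)\,dt=\frac{\ell_n(r_n,G_n)}{n(1+r_n)}\ge\frac{L^*-o(1)}{1+r_n}.
\]
Fatou's lemma, applied to $1-u_n\ge0$, yields
\begin{equation}
\label{fatou}
\int_0^1\limsup_n u_n(t)\,dt\ge\frac{L^*}{1+r},
\end{equation}
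where the right side is $0$ if $r=\infty$. We examine \eqref{fatou} in each of
the three possible cases.

If $r=0$, then $u_n(t)\to-\infty$ for every $t$ by \eqref{upper}. This
contradicts \eqref{fatou}, because $L^*$ is finite.

If $r=\infty$, then \eqref{upper} gives
$\limsup_n u_n(t)\le\log\max_j\phi(Q(t)-\mu_j)$. This is negative unless
$Q(t)$ is one of $\mu_1,\ldots,\mu_m$, which happens for at most $m$ values of
$t$. The left side of \eqref{fatou} is then negative and the right side is
$0$, again a contradiction.

Hence $0<r<\infty$. By \eqref{limit},
$u_n(t)\to(1+r)^{-1}\log g(Q(t);r,H)$, so \eqref{fatou} says that
$\bbE^*\log g(Y;r,H)\ge L^*$. The ratio $R=g(Y;r,H)/g^*(Y)$ thus satisfies
\[
\bbE^*\log R\ge0,\qquad \bbE^*R=H(\bbR^+)\le1 .
\]
The nonnegative variable $R-1-\log R$ has expectation at most $0$, so $R=1$
almost surely. As $g^*$ is positive and both functions are continuous,
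$g(y;r,H)=g^*(y)$ for all $y$. Lemma~\ref{lem.ident} gives $r=r^*$ and
$H=G^*$.

In particular $H$ has mass one, so $\alpha_{nj}\to0$ whenever $\mu_j$ is
infinite. For every other $j$, the support point $e^{\mu_{nj}}/r_n$ of $G_n$
tends to $e^{\mu_j}/r$. Therefore $G_n(\theta)\to G^*(\theta)$ for all but
finitely many $\theta$. Together with $r_n\to r^*$ and dominated convergence,
this gives $D_{KW}\big((r_n,G_n),(r^*,G^*)\big)\to0$.
\end{proof}

\section{Discussion}
\label{sec5}

The main difficulty in this model is the limit $r\to\infty$.
\citet{HeChen} handle it by separating the observations within
$\sqrt{2/r}\,\log r$ of a mode from the others. That calls for two density
bounds, which they derive from the Gamma function inequality of
\citet{LiChen2007}, and for a count of observations that is uniform in the
modes (their Lemmas~2.2--2.4 and~3.1). In the proof above, division by $1+r$
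removes the height of the peaks in the limit, so the crude bound $r$ on that
height is enough. Because the modes have already converged, no uniformity is
needed, and the count reduces to the fact that $m$ points have probability
zero.

Both remedies described in Section~\ref{sec1} end with the Kiefer--Wolfowitz
theorem, whose proof takes suprema of the density over neighborhoods, extracts
a finite cover, and applies the strong law to each supremum. Here the
inequality \eqref{fatou}, which excludes $r=0$ and $r=\infty$, does that work
as well. The only limit theorems used are the ordinary strong law, Fatou's
lemma and dominated convergence.

Condition \eqref{near} also covers any maximizer of the modified
log-likelihood $\ell_n(r,G)+\epsilon\sum_{j=1}^m\log\alpha_j$, with
$\epsilon>0$ fixed, that He and Chen use in their computations. The added term
is never positive, and it is finite at $G^*$ once $G^*$ is written with $m$
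positive weights by repeating a support point.

\end{document}
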